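\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}

\title{Group Semivalues and Sequential Elimination without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
K\k{e}pczy\'nski and Skibski characterized group semivalues, a class that contains the Union Shapley value, by five axioms, the first of which is Linearity.
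We study what remains when Linearity is relaxed to \emph{Marginality}: what a player adds to the value of a group depends only on her marginal contributions.
Throughout, values are defined on all finite games over an infinite universe of players.

Our main theorem describes all group values that satisfy Marginality, Symmetry, Dummy Player, Monotonicity, and Null Player Out.
It assumes no additivity, continuity, or efficiency.
Each such value is a mixture of a sum of individual values, which may be nonlinear, and a linear value given by a measure on the unit square.
In particular, the difference between the value of a group and the sum of the values of its members is always linear.
The proof rests on a rigidity theorem that does not use monotonicity, and which also yields the original characterization of group semivalues from weaker hypotheses.

We give two applications to sequential elimination.
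A symmetric, strongly monotone player value with the dummy property can be extended to groups in this way if and only if it is a consistent semivalue.
Moreover, under Symmetry, Dummy Player, Strong Monotonicity, Null Player Out, and Singleton-Efficiency, one equation in one two-player game identifies the Union Shapley value.
\end{abstract}

\section{Introduction}\label{section:introduction}

A group value assigns a number to each set of players in a coalitional game.
It can be used to choose a team, to find the most vulnerable part of a network, or to assess several features of a model at once.
\citet{KS} recently gave a common framework for such assessments.
Their central theorem states that Linearity, Symmetry, Dummy Player, Weak Monotonicity, and Null Player Out characterize the \emph{group semivalues}, which are weighted sums of dividends.
The class contains the sum of Shapley values, the Merge Shapley value, and the Union Shapley value, which is obtained by eliminating the members of a group one at a time.

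Linearity is the hardest of these axioms to motivate.
For individual players, \citet{Young} replaced it by the requirement that a payoff depend only on marginal contributions.
His argument relies on Efficiency, however, and Efficiency says nothing about groups with two or more members.
This leads to the question of this paper: which group values are possible if marginalism is assumed in place of linearity?

\begin{example}\label{example:intro}
An analyst assesses a group by the sum of the Shapley values of its members.
She adds a small bonus for every pair in the group whose dividend exceeds a threshold:
\begin{equation}\label{equation:bonus}
\varphi_S(N,v)=\sum_{i\in S}SV_i(N,v)+\varepsilon\sum_{\{i,j\}\subseteq S}\max\{\Delta_v(\{i,j\})-1,\,0\}.
\end{equation}
This nonlinear rule is symmetric and marginalist, and it treats dummy players correctly.
With at most $\varepsilon^{-1/2}$ players it is also monotone (see Proposition~\ref{proposition:independence}).

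Now take $n$ players, let every pair have dividend $2$, and raise the worth of every non-empty coalition by $1$.
No marginal contribution decreases, but the dividend of each pair drops to $1$.
The value of the grand coalition changes by $1-\varepsilon\binom n2$, which is negative for large $n$.
\hfill$\lrcorner$
\end{example}

We show that every nonlinear correction to the sum of individual values must fail in some way.
Our main result, Theorem~\ref{theorem:main}, determines all group values that satisfy Marginality, Symmetry, Dummy Player, Monotonicity, and Null Player Out, when the universe of players is infinite.
They are exactly the values
\[
\varphi_S(N,v)=\int_{x\neq y}\frac{\partial \bar v_S}{\partial y}(x,y)\,d\mu(x,y)+(1-\alpha)\sum_{i\in S}\psi_i(N,v).
\]
Here $\bar v_S(x,y)$ is the expected worth of a coalition that members of $S$ join with probability $y$ and other players join with probability $x$.
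The measure $\mu$ has mass $\alpha\le1$, and $\psi$ is any player value, linear or not, that satisfies the same axioms.
Thus the group value is linear as soon as it is linear on singletons.
It is then given by a unique probability measure on $[0,1]^2$, which extends the theorem of \citet{DNW} to groups.

Monotonicity is stronger than the Weak Monotonicity used in \cite{KS}, and Example~\ref{example:intro} shows that the weaker axiom does not suffice here.
However, the rigidity theorem behind our result (Theorem~\ref{theorem:rigidity}) only needs a bound on the failure of additivity.
For this reason it also characterizes the entire class of group semivalues, under hypotheses that follow from the original ones (Corollary~\ref{corollary:semivalues}).

We then turn to sequential elimination.
It is shown in \cite{KS} that the order of elimination is irrelevant for consistent semivalues.
We prove the converse among all symmetric, strongly monotone player values with the dummy property (Theorem~\ref{theorem:sequential}).
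We also axiomatize the Union Shapley value with Strong Monotonicity in place of Linearity and Weak Monotonicity, imposing Group Equality in a single two-player game (Theorem~\ref{theorem:union}).
Table~\ref{table:summary} lists the characterizations.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
further axioms & group values & result\\
\midrule
Linearity, Weak Monotonicity & group semivalues & \cite{KS}\\
\midrule
Marginality, Bounded Nonadditivity, & group semivalues & Corollary~\ref{corollary:semivalues}\\
\quad additivity on singletons, Weak Monotonicity & & \\
Marginality, Monotonicity & $\gamma^\mu+(1-\alpha)\sum\psi_i$ & Theorem~\ref{theorem:main}\\
\quad with Singleton-Efficiency & $\gamma^\mu$, $x$ uniform & Corollary~\ref{corollary:linear}\\
Strong Monotonicity & $\sigma^\nu+(1-\alpha)\sum\psi_i$ & Theorem~\ref{theorem:strong}\\
\quad with Singleton-Efficiency, two-player Group Equality & Union Shapley value & Theorem~\ref{theorem:union}\\
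\bottomrule
\end{tabular}
\caption{The characterizations. Every row also assumes Symmetry, Dummy Player, and Null Player Out. The gradient values $\gamma^\mu$ and secant values $\sigma^\nu$ are defined in Section~\ref{section:monotone}.}
\label{table:summary}
\end{table}

\textbf{Related work.}
The closest work is \cite{KS}, whose framework we adopt.
\citet{Kucharczuk} carried sequential elimination over to centrality measures.
\citet{DNW} represented consistent semivalues by measures on $[0,1]$.
Representations by a separate measure on $[0,1]$ for each group size are known for interaction indices \cite{Fujimoto} and for generalized semivalues \cite{Marichal}.
All three assume linearity, and generalized semivalues do not include the Union Shapley value.

Our marginality axioms are group versions of those of \citet{Young}.
\citet{Casajus} studied second-order versions of Young's axioms for player values.
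\citet{Flores} use a different notion of strong monotonicity for groups, based on contributions of the group as a block.
\citet{Calvo} showed that a value with a potential is the Shapley value of a modified game; this allows many nonlinear values.
\citet{Li} constructed nonlinear player values that keep the other semivalue axioms, with monotonicity understood as a sign condition.

Several of our tools are classical.
We use the multilinear extension of \citet{Owen}, the Bernstein polynomial approach to the moment problem \cite{Hildebrandt}, and invariant means as a way of linearizing Lipschitz maps \cite{Benyamini}.
The variance estimate in Lemma~\ref{lemma:core} is of the kind used for finite exchangeable sequences \cite{Diaconis}.

\section{Preliminaries}\label{section:preliminaries}

Players come from the universe $\mathbb N$.
A \emph{game} $(N,v)$ consists of a finite set $N\subseteq\mathbb N$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$.
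The \emph{unanimity game} $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere; we write $u_i$ for $u_{\{i\}}$.
The \emph{dividends} $\Delta_v(T)$ are defined by $v=\sum_{\emptyset\ne T\subseteq N}\Delta_v(T)u_T$.

The marginal contributions of player $i$ form the function
\[
\partial_iv(T)=v(T\cup\{i\})-v(T\setminus\{i\}).
\]
For a set $R$, let $\partial_R$ be the composition of the operators $\partial_i$, $i\in R$.
Then $\partial_Rv(T)$ is the sum of $\Delta_v(Q)$ over $R\subseteq Q\subseteq T\cup R$.
Hence $\partial_Rv$ carries the same information as the dividends of the supersets of $R$.
We write $\|\cdot\|$ for the maximum norm, and put $\|v\|_S=\sum_{i\in S}\|\partial_iv\|$.

Player $i$ is a \emph{dummy} if $\partial_iv$ is constant, and \emph{null} if $\partial_iv=0$.
A game is \emph{monotone} if $\partial_iv\ge0$ for all $i$, \emph{convex} if $\partial_{\{i,j\}}v\ge0$ for all $i\ne j$, and \emph{positive} if all its dividends are non-negative.

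\subsection{Group Values}

A \emph{group value} $\varphi$ assigns a real number $\varphi_S(N,v)$ to each game and each non-empty $S\subseteq N$.
We set $\varphi_\emptyset=0$, write $\varphi_i$ for $\varphi_{\{i\}}$, and omit $N$ when it is clear.
The following axioms are taken from \cite{KS}; each is imposed for all games and groups.

\begin{itemize}
\item \textbf{Linearity:} $\varphi_S(N,v)$ is a linear function of $v$.
\item \textbf{Symmetry:} $\varphi_{\pi(S)}(N,\pi v)=\varphi_S(N,v)$ for each permutation $\pi$ of $N$, where $(\pi v)(\pi(T))=v(T)$.
\item \textbf{Dummy Player:} $\varphi_{S\cup\{i\}}(v)=\varphi_S(v)+v(\{i\})$ for a dummy $i\notin S$, including $S=\emptyset$. \textbf{Null Player} is the same condition for null players only.
\item \textbf{Weak Monotonicity:} $\varphi_S(v)\ge0$ if $v$ is positive.
\item \textbf{Null Player Out:} $\varphi_S(N,v)=\varphi_S(N\setminus\{i\},v)$ for a null player $i\notin S$.
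\item \textbf{Singleton-Efficiency:} $\sum_{i\in N}\varphi_i(N,v)=v(N)$.
\item \textbf{Group Equality} (respectively, \textbf{Group Proportionality}): $\varphi_S(N,u_N)$ (respectively, $\varphi_S(N,u_N)/|S|$) is the same for all non-empty $S\subseteq N$.
\end{itemize}

A \emph{group semivalue} is a value of the form
\begin{equation}\label{equation:weights}
\varphi_S(N,v)=\sum_{T\subseteq N,\ T\cap S\ne\emptyset}p^{|T\cap S|}_{|T|}\Delta_v(T),
\end{equation}
with non-negative weights $p^q_t$ that do not depend on $N$, and $p^1_1=1$.
By \cite[Theorem~10]{KS}, these are exactly the values that satisfy Linearity, Symmetry, Dummy Player, Weak Monotonicity, and Null Player Out.
The weights $1/t$ give the Union Shapley value $US$, the weights $1/(t-q+1)$ give the Merge Shapley value $MS$, and the weights $q/t$ give the sum of the Shapley values $SV_i$.

A \emph{player value} $\psi$ assesses singletons only, and an axiom applies to it by restriction to singletons.
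A \emph{semivalue} is a linear, symmetric player value that satisfies Dummy Player and is non-negative on monotone games \cite{Weber}.
It is \emph{consistent} if it satisfies Null Player Out.
The \emph{sum extension} of $\psi$ is the group value $\sum_{i\in S}\psi_i$.

Every group value is the sum extension of its singleton values plus a remainder,
\[
\Phi_S(N,v)=\varphi_S(N,v)-\sum_{i\in S}\varphi_i(N,v).
\]
We call $\Phi$ the \emph{interaction part} of $\varphi$.

\section{Marginality and Additivity of Interactions}\label{section:rigidity}

We begin with the axiom that will stand in for Linearity.

\begin{axiom}{Marginality}
For all games $(N,v)$, $(N,w)$, every $i\in N$, and every $S\subseteq N\setminus\{i\}$: if $\partial_iv=\partial_iw$, then
$\varphi_{S\cup\{i\}}(v)-\varphi_S(v)=\varphi_{S\cup\{i\}}(w)-\varphi_S(w)$.
\end{axiom}

Marginality follows from Linearity and Null Player, because $i$ is null in $v-w$.
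For $S=\emptyset$ it is Young's axiom.
We will use his theorem that an efficient, symmetric, marginalist player value is the Shapley value \cite{Young}.

On its own, Marginality leaves room for rules such as \eqref{equation:bonus}.
The next condition permits additivity to fail, by an amount controlled by the marginal contributions of the members of the group.

\begin{axiom}{Bounded Nonadditivity}
There is a constant $K$ such that, for all games $(N,v)$, $(N,w)$ and all $S\subseteq N$,
$|\varphi_S(v+w)-\varphi_S(v)-\varphi_S(w)|\le K\|w\|_S$.
\end{axiom}

Additivity is the case $K=0$.
It turns out that a positive $K$, however large, can only be used by the singleton values.

\begin{theorem}\label{theorem:rigidity}
If a group value satisfies Marginality, Bounded Nonadditivity, Symmetry, and Null Player Out, then its interaction part is additive.
\end{theorem}

Proofs that do not follow their statements are given in Appendix~\ref{appendix:proofs}.
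The idea here is to place a copy of a supposed nonlinearity on each $r$-element subset of a group of $m$ players, where $r\ge2$.
We then perturb the game by an oscillating function of the difference between the numbers of insiders and outsiders in a coalition.
The $\binom mr$ copies respond to this perturbation in the same way, and for large $m$ their total response exceeds what the axioms allow.

As a first consequence, Linearity in the characterization of group semivalues can be replaced by three conditions, each of which it implies in the presence of Dummy Player.

\begin{corollary}\label{corollary:semivalues}
A group value is a group semivalue if and only if it is additive on singletons and satisfies Marginality, Bounded Nonadditivity, Symmetry, Dummy Player, Weak Monotonicity, and Null Player Out.
\end{corollary}

\begin{proof}
Group semivalues satisfy all these conditions.
Conversely, Theorem~\ref{theorem:rigidity} and additivity on singletons show that $\varphi$ is additive.
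The additive function $c\mapsto\varphi_S(c\,u_T)$ is non-negative for $c\ge0$, so it is linear.
Hence $\varphi$ satisfies Linearity, and \cite[Theorem~10]{KS} applies.
\end{proof}

Under Singleton-Efficiency, additivity on singletons follows from Young's theorem.
So Marginality and Bounded Nonadditivity can also replace Linearity in the axiomatizations of the Union Shapley value and of the sum of Shapley values in \cite[Theorems~14 and~15]{KS}.

\section{Monotone group values}\label{section:monotone}

We now drop every assumption of additivity, exact or approximate, and use monotonicity instead.

\begin{axiom}{Monotonicity}
For all games $(N,v)$, $(N,w)$ and all $S\subseteq N$: if $v-w$ is monotone, then $\varphi_S(v)\ge\varphi_S(w)$.
\end{axiom}

In words, no group loses value when all marginal contributions weakly increase.
For linear values this is the usual non-negativity on monotone games.

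Two kinds of values will appear in the characterization.
A player value $\psi$ is \emph{strongly monotone} if $\partial_iv\ge\partial_iw$ implies $\psi_i(v)\ge\psi_i(w)$.
We call it \emph{marginalist} if, in addition, it satisfies Symmetry, Dummy Player, and Null Player Out.
Consistent semivalues are marginalist, and so are nonlinear rules such as $\psi_i(v)=\max_T\partial_iv(T)$.

For the second kind, fix $S$ and $(x,y)\in[0,1]^2$.
Form a random coalition $X$ by including players independently, members of $S$ with probability $y$ and the others with probability $x$.
For a set function $h$, put $\bar h_S(x,y)=\E\,h(X)$.
For a game this is the polynomial
\[
\bar v_S(x,y)=\sum_T\Delta_v(T)\,y^{|T\cap S|}x^{|T\setminus S|},
\]
and we write $\bar v'_S$ for its derivative with respect to $y$.
Checking on unanimity games gives
\begin{equation}\label{equation:identities}
\bar v'_S=\sum_{i\in S}\overline{(\partial_iv)}_S,
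\qquad
\bar v_{S\cup\{i\}}-\bar v_S=(y-x)\,\overline{(\partial_iv)}_S\quad\text{for } i\notin S.
\end{equation}

\begin{axiom}{Gradient values}
For a finite Borel measure $\mu$ on $[0,1]^2$, the gradient value is
$\gamma^\mu_S(N,v)=\int\bar v'_S(x,y)\,d\mu(x,y)$.
\end{axiom}

The value $\gamma^\mu$ has the form \eqref{equation:weights} with
\begin{equation}\label{equation:moments}
p^q_t=q\int y^{q-1}x^{t-q}\,d\mu.
\end{equation}
Let $\Omega=\{(x,y)\in[0,1]^2:x\ne y\}$. We can now state the main result.

\begin{theorem}\label{theorem:main}
A group value $\varphi$ satisfies Marginality, Symmetry, Dummy Player, Monotonicity, and Null Player Out if and only if there are a Borel measure $\mu$ on $\Omega$ of mass $\alpha\le1$ and a marginalist player value $\psi$ such that
\begin{equation}\label{equation:main}
\varphi_S(N,v)=\gamma^\mu_S(N,v)+(1-\alpha)\sum_{i\in S}\psi_i(N,v)
\end{equation}
for all games and groups.
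The measure $\mu$ is unique, and $\psi$ is unique if $\alpha<1$.
In particular, the interaction part of $\varphi$ is linear.
\end{theorem}

A point of the diagonal $x=y$ does not distinguish members from outsiders, and its gradient value is a sum extension.
The theorem says that this is the only component that may be replaced by a nonlinear rule.

\begin{corollary}\label{corollary:linear}
Let $\varphi$ satisfy the five axioms of Theorem~\ref{theorem:main}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi$ is additive on singletons;
\item[(b)] $\varphi$ is a group semivalue;
\item[(c)] $\varphi=\gamma^\mu$ for a probability measure $\mu$ on $[0,1]^2$, which is then unique.
\end{enumerate}
Moreover, $\varphi$ satisfies Singleton-Efficiency if and only if (c) holds and $x$ is uniformly distributed under $\mu$.
\end{corollary}

In particular, a group semivalue is non-negative on all monotone games exactly when its weights have the form \eqref{equation:moments} for a probability measure.
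Table~\ref{table:measures} shows that this covers the four examples of group semivalues given in \cite{KS}.

\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}
\toprule
value & $p^q_t$ & $x$ & $y$ given $x$, under $\mu$ & $y$ given $x$, under $\nu$\\
\midrule
Union Shapley & $1/t$ & uniform & uniform on $[0,x]$ & $0$\\
sum of Shapley & $q/t$ & uniform & $x$ & $x$\\
Merge Shapley & $1/(t-q+1)$ & uniform & uniform on $[0,1]$ & $0$ with prob.\ $x$, else $1$\\
worth $v(S)$ & $1$ if $q=t$, else $0$ & $0$ & uniform on $[0,1]$ & $1$\\
\bottomrule
\end{tabular}
\caption{Four group semivalues as gradient values $\gamma^\mu$ and as secant values $\sigma^\nu$.}
\label{table:measures}
\end{table}

\subsection{Strong Monotonicity}

Marginality has a natural version with inequalities.
It implies both Marginality and, by adding the members of a group one at a time, Monotonicity.

\begin{axiom}{Strong Monotonicity}
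For all games $(N,v)$, $(N,w)$, every $i\in N$, and every $S\subseteq N\setminus\{i\}$: if $\partial_iv\ge\partial_iw$, then
$\varphi_{S\cup\{i\}}(v)-\varphi_S(v)\ge\varphi_{S\cup\{i\}}(w)-\varphi_S(w)$.
\end{axiom}

Under this axiom, derivatives are replaced by difference quotients.

\begin{axiom}{Secant values}
For a finite Borel measure $\nu$ on $[0,1]^2$, the secant value is
\[
\sigma^\nu_S(N,v)=\int\frac{\bar v_S(x,y)-\bar v_S(x,x)}{y-x}\,d\nu(x,y),
\]
where the quotient is read as $\bar v'_S(x,x)$ if $y=x$.
\end{axiom}

Since $\bar v_S(x,x)$ does not depend on $S$, the second identity in \eqref{equation:identities} gives
\begin{equation}\label{equation:increment}
\sigma^\nu_{S\cup\{i\}}(v)-\sigma^\nu_S(v)=\int\overline{(\partial_iv)}_S(x,y)\,d\nu\qquad\text{for } i\notin S.
\end{equation}

\begin{theorem}\label{theorem:strong}
A group value $\varphi$ satisfies Symmetry, Dummy Player, Strong Monotonicity, and Null Player Out if and only if
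\[
\varphi_S(N,v)=\sigma^\nu_S(N,v)+(1-\alpha)\sum_{i\in S}\psi_i(N,v)
\]
for a Borel measure $\nu$ on $\Omega$ of mass $\alpha\le1$ and a marginalist player value $\psi$.
The measure $\nu$ is unique.
If $\varphi$ is also additive on singletons, then it is the secant value of a unique probability measure on $[0,1]^2$.
\end{theorem}

\subsection{The role of each axiom}

None of the hypotheses of Theorem~\ref{theorem:main} can be omitted, even if we only want the interaction part to be linear.

\begin{proposition}\label{proposition:independence}
There are group values with a nonlinear interaction part that satisfy the axioms of Theorem~\ref{theorem:main} after any one of the following changes:
\begin{enumerate}
\item[(a)] Marginality is omitted;
\item[(b)] Monotonicity is replaced by Weak Monotonicity;
\item[(c)] Null Player Out is omitted, or the number of players is bounded by a fixed $n_0\ge2$;
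\item[(d)] Symmetry is omitted;
\item[(e)] Dummy Player is replaced by Null Player.
\end{enumerate}
In cases (a)--(d), the value can be chosen to satisfy Singleton-Efficiency.
\end{proposition}

\section{Sequential extension and the Union Shapley value}\label{section:sequential}

A group value $\varphi$ is a \emph{sequential extension} of a player value $\psi$ if
\[
\varphi_S(N,v)=\sum_{l=1}^{|S|}\psi_{i_l}(N\setminus\{i_1,\dots,i_{l-1}\},v)
\]
for every game, every group $S$, and every ordering $i_1,i_2,\dots$ of $S$.
By \cite[Propositions~1 and~2]{KS}, every consistent semivalue has a sequential extension, and $\psi$ has one if and only if it satisfies Balanced Contributions \cite{Myerson}:
\[
\psi_i(N,v)-\psi_i(N\setminus\{j\},v)=\psi_j(N,v)-\psi_j(N\setminus\{i\},v).
\]
Our results give a converse to the first statement, with neither linearity nor efficiency assumed.

\begin{theorem}\label{theorem:sequential}
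Let $\psi$ be a strongly monotone player value that satisfies Symmetry and Dummy Player.
Then $\psi$ has a sequential extension if and only if it is a consistent semivalue.
\end{theorem}

\begin{proof}
Suppose that $\varphi$ is a sequential extension of $\psi$.
If $j$ is null, the right side of Balanced Contributions vanishes, so $\psi$ satisfies Null Player Out.
Eliminating $i$ last gives
\[
\varphi_{S\cup\{i\}}(N,v)-\varphi_S(N,v)=\psi_i(N\setminus S,v).
\]
Hence $\varphi$ satisfies Strong Monotonicity and Dummy Player, and it inherits Symmetry and Null Player Out from $\psi$.
By Theorem~\ref{theorem:main},
\[
\Phi_{\{i,j\}}(N,v)=\psi_i(N\setminus\{j\},v)-\psi_i(N,v)
\]
is linear in $v$.
Since $\psi_i(\{i\},v)=v(\{i\})$, induction on $|N|$ shows that $\psi$ is linear.
Comparison with the zero game shows that it is non-negative on monotone games.
So $\psi$ is a consistent semivalue.
The opposite implication was recalled above.
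\end{proof}

The sequential extension of the Shapley value is the Union Shapley value.
Table~\ref{table:measures} places it on the edge $y=0$ of the square, and this position makes it easy to single out.

\begin{theorem}\label{theorem:union}
Let $\varphi$ satisfy Symmetry, Dummy Player, Strong Monotonicity, Null Player Out, and Singleton-Efficiency, as the Union Shapley value and the sum of Shapley values do. Then:
\begin{enumerate}
\item[(a)] $\varphi_S(N,v)\ge US_S(N,v)$ for every convex game and every group;
\item[(b)] $\varphi=US$ if and only if Group Equality holds for $N=\{1,2\}$;
\item[(c)] $\varphi$ is the sum of Shapley values if and only if Group Proportionality holds for $N=\{1,2,3\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Young's theorem, $\varphi_i=SV_i$.
Theorem~\ref{theorem:strong} gives $\varphi=\sigma^\nu$ for a probability measure $\nu$, so $\varphi$ has the weights
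\[
p^q_t=\int x^{t-q}\,(x^{q-1}+x^{q-2}y+\dots+y^{q-1})\,d\nu.
\]
As $p^1_t=1/t$ for all $t$, the variable $x$ is uniform.
The same formula shows that $y=0$ gives $US$ and that $y=x$ gives the sum of Shapley values.
By \eqref{equation:increment}, both satisfy Strong Monotonicity.

(a) In a convex game the integrand in \eqref{equation:increment} is non-decreasing in $y$.
Each increment is therefore smallest when $y=0$.

(b) We have $p^2_2-p^1_2=\int y\,d\nu$. This vanishes exactly when $y=0$ almost surely.

(c) Group Proportionality for three players says that $p^2_3=2/3$ and $p^3_3=1$.
Together with $\int x^2\,d\nu=1/3$, this is equivalent to $\int xy\,d\nu=\int y^2\,d\nu=1/3$.
These equalities imply $\int(x-y)^2\,d\nu=0$, and they hold if $y=x$ almost surely.
\end{proof}

\section{Conclusions}

We determined all group values that satisfy Marginality, Symmetry, Dummy Player, Monotonicity, and Null Player Out over an infinite universe of players.
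Their interaction part is necessarily linear and is described by a measure on the unit square.
This led to characterizations of consistent semivalues and of the Union Shapley value that do not assume linearity.

Our arguments use games with arbitrarily many players and with worths of both signs.
We do not know whether the results persist on smaller domains, such as simple games.
It also remains open exactly how much nonlinearity the axioms allow when the number of players is bounded.

\appendix

\section{Omitted Proofs}\label{appendix:proofs}

Except in the proof of Proposition~\ref{proposition:independence}, all values below satisfy Null Player Out.
We may therefore identify a game with its extensions by null players.
Games then form one vector space $V$, with basis $u_T$ for finite non-empty $T\subseteq\mathbb N$.
A group value is a family of functions $\varphi_S:V\to\R$ indexed by finite sets, and every such family satisfies Null Player Out.
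Symmetry holds for the group $\Gamma$ of permutations of $\mathbb N$ that move finitely many players.
Let $V_N$ be the finite-dimensional subspace of games in which all players outside $N$ are null.
Products of set functions are taken pointwise.

Define the \emph{components} of $\varphi$ by
\[
I_R(v)=\sum_{Q\subseteq R}(-1)^{|R|-|Q|}\varphi_Q(v),
\qquad\text{so that}\qquad
\varphi_S=\sum_{\emptyset\ne R\subseteq S}I_R .
\]
The interaction part $\Phi_S$ is the sum of the terms with $|R|\ge2$.

\begin{lemma}\label{lemma:components}
A group value satisfies Marginality if and only if each $I_R(v)$ depends only on $\partial_Rv$.
If it satisfies Marginality and Monotonicity, then
\begin{equation}\label{equation:local}
\varphi_S(v+w)\ge\varphi_S(v)\qquad\text{whenever }\partial_iw\ge0\text{ for all }i\in S.
\end{equation}
\end{lemma}

\begin{proof}
Assume Marginality and let $i\in R$.
The component $I_R$ is a signed sum of increments $\varphi_{Q\cup\{i\}}-\varphi_Q$.
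So it is unaffected by changing dividends of coalitions that do not contain $i$.
Using this for each $i\in R$ in turn, we can delete all dividends other than those of supersets of $R$.
Conversely, $\varphi_{S\cup\{i\}}-\varphi_S$ is a sum of components $I_R$ with $i\in R$, and $\partial_iv$ determines $\partial_Rv$ for each of them.

For \eqref{equation:local}, let $w\in V_N$.
The game $w+c\sum_{j\in N\setminus S}u_j$ is monotone for large $c$.
The added terms do not affect any $I_R$ with $R\subseteq S$.
\end{proof}

An \emph{invariant mean} on an abelian group is a translation-invariant linear functional $\M$ on its bounded real functions such that $\inf f\le\M f\le\sup f$.
Every abelian group has one (see \cite{Benyamini}).
On $V$ we can choose $\M$ to be invariant under $\Gamma$ as well.
Indeed, average a given invariant mean over the permutations of $\{1,\dots,n\}$, and take the limit in $n$ along a free ultrafilter.
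We write $\M_v$ to indicate the variable being averaged.

\begin{lemma}\label{lemma:mean}
Let $\varphi$ satisfy Marginality, Symmetry, and Bounded Nonadditivity with constant $K$. Put
\[
\hat\varphi_S(w)=\M_v\big[\varphi_S(v+w)-\varphi_S(v)\big].
\]
Then $\hat\varphi$ is additive, satisfies Marginality and Symmetry, and
\begin{equation}\label{equation:close}
|\varphi_S(v+w)-\varphi_S(v)-\hat\varphi_S(w)|\le2K\|w\|_S .
\end{equation}
If $\varphi$ satisfies Monotonicity or Strong Monotonicity, so does $\hat\varphi$.
If the interaction part of $\varphi$ is additive, then $\hat\varphi$ has the same interaction part.
\end{lemma}

\begin{proof}
The averaged function stays within $K\|w\|_S$ of $\varphi_S(w)$.
So $\hat\varphi$ is well defined and \eqref{equation:close} holds.
For additivity, write
\[
\varphi_S(v+w+w')-\varphi_S(v)=\big[\varphi_S((v+w')+w)-\varphi_S(v+w')\big]+\big[\varphi_S(v+w')-\varphi_S(v)\big]
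\]
and use translation invariance.
Symmetry follows from invariance under $\Gamma$.
The equalities and inequalities required by Marginality and by the two monotonicity axioms hold under the mean for each fixed $v$.
Finally, the interaction part of $\hat\varphi$ at $w$ is $\M_v[\Phi_S(v+w)-\Phi_S(v)]$, which equals $\Phi_S(w)$ if $\Phi$ is additive.
\end{proof}

\subsection*{Proof of Theorem~\ref{theorem:rigidity}}

The main step is the following lemma.

\begin{lemma}\label{lemma:core}
Let $\chi$ satisfy Marginality and Symmetry, with $\chi_S(0)=0$ for all $S$.
Suppose that for some $L$ and all $S,v,w$,
\begin{equation}\label{equation:lipschitz}
|\chi_S(v+w)-\chi_S(v)|\le L\|w\|_S .
\end{equation}
Then every component $I_R$ of $\chi$ with $|R|\ge2$ is linear.
\end{lemma}

\begin{proof}
Replacing $\chi$ by its interaction part and doubling $L$, we may assume that $I_R=0$ for singletons.
We use induction on $r=|R|$.
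Let $r\ge2$, and assume that all components of smaller size are linear.

If $|R|=r$, the game $(\partial_Rw)u_R$ has the same image under $\partial_R$ as $w$.
The marginal contributions of members of $R$ in this game are at most $\|\partial_Rw\|$ in absolute value.
So Lemma~\ref{lemma:components} and \eqref{equation:lipschitz} give
\begin{equation}\label{equation:component_lipschitz}
|I_R(v+w)-I_R(v)|\le L_r\|\partial_Rw\|,\qquad L_r=2^rrL.
\end{equation}

Fix $R_0$ of size $r$ and a finite set $C$ disjoint from it.
Let $h$ and $k$ be set functions that depend only on $T\cap C$.
It suffices to prove that
\begin{equation}\label{equation:goal}
I_{R_0}\big((h+k)u_{R_0}\big)=I_{R_0}(hu_{R_0})+I_{R_0}(ku_{R_0}).
\end{equation}
Indeed, $I_{R_0}$ is then additive by Lemma~\ref{lemma:components}.
It is continuous on each $V_N$, and hence linear.

\emph{Step 1: smoothing.}
Let $m\ge r$.
Choose disjoint sets $A\supseteq R_0$ and $B$ of size $m$, both disjoint from $C$, and let $N=A\cup B\cup C$.
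Let $G\in V_N$ have independent standard normal dividends.
For $\varepsilon>0$ and $v\in V_N$, put
\[
\tilde I_R(v)=\E\,I_R(v+\varepsilon G),\qquad\tilde\chi_A=\sum_{\emptyset\ne R\subseteq A}\tilde I_R .
\]
These functions are smooth, and they obey the bounds \eqref{equation:lipschitz} and \eqref{equation:component_lipschitz}.
They are symmetric under permutations of $N$.
Each $\tilde I_R(v)$ depends only on $\partial_Rv$, and $\tilde I_R=I_R$ for $|R|<r$.
Moreover, $\tilde I_R\to I_R$ pointwise as $\varepsilon\to0$.
We write $D\tilde I_R(v)[w]$ for the derivative at $v$ in the direction $w$.

\emph{Step 2: copying.}
Let $f$ be any set function that depends only on $T\cap C$.
Let $\mathcal R$ be the family of $r$-element subsets of $A$, and put $v_f=f\sum_{R\in\mathcal R}u_R$.
Then $\partial_Rv_f=f$ for $R\in\mathcal R$, and $\partial_Rv_f=0$ for $R\subseteq A$ with $|R|>r$.
For $R\in\mathcal R$ define the linear functional
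\[
\theta_R(w)=D\tilde I_R(fu_R)[w]-D\tilde I_R(0)[w].
\]
Compare the derivatives of $\tilde\chi_A$ at $v_f$ and at $0$.
Components of size less than $r$ cancel because they are linear.
Components of size greater than $r$ cancel because $\partial_Rv_f=0$.
Therefore
\begin{equation}\label{equation:total}
\Big|\sum_{R\in\mathcal R}\theta_R(w)\Big|=\big|D\tilde\chi_A(v_f)[w]-D\tilde\chi_A(0)[w]\big|\le2L\|w\|_A .
\end{equation}
By \eqref{equation:component_lipschitz}, $|\theta_R(w)|\le2L_r\|\partial_Rw\|$.
The operator $\partial_R$ maps $V_N$ onto all functions of $T\subseteq N\setminus R$.
So there are unique coefficients $c_R(T)$ with
\[
\theta_R(w)=\sum_{T\subseteq N\setminus R}c_R(T)\,\partial_Rw(T),\qquad\sum_T|c_R(T)|\le2L_r .
\]
By symmetry and uniqueness, $c_R$ is invariant under permutations of $W=(A\cup B)\setminus R$.

\emph{Step 3: a variance bound.}
Let $d(T)=|T\cap A|-|T\cap B|$.
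Give the players of $A\setminus R$ the sign $+1$ and those of $B$ the sign $-1$; these signs sum to $-r$.
Let $T$ be a uniformly random subset of $W$ of any fixed size.
Let $P_1$ and $P_2$ be the probabilities that $T$ contains a given player and a given pair, respectively.
Then
\[
\E\,d(T)^2=|W|P_1+(r^2-|W|)P_2\le2m+r^2 .
\]
Since $|c_R|$ is constant on the orbits of the permutations of $W$, we get
\begin{equation}\label{equation:variance}
\sum_{T\subseteq N\setminus R}|c_R(T)|\,d(T)^2\le2L_r(2m+r^2).
\end{equation}

\emph{Step 4: the perturbation.}
Let $\omega=m^{-2/3}$ and $z=e^{\mathrm{i}\omega}$, so that $|z-1|\ge\omega/2$.
Define a game in $V_N$ by
\[
w(T)=k(T)\,\operatorname{Re}\frac{z^{d(T)}-1}{(z-1)^r}.
\]
Adding a player of $A$ to $T$ multiplies $z^{d(T)}$ by $z$.
Hence $\|w\|_A\le m\|k\|(\omega/2)^{1-r}$, and
\[
\partial_Rw(T)=k(T)\cos(\omega d(T))\qquad\text{for }R\in\mathcal R,\ T\subseteq N\setminus R .
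\]
From \eqref{equation:variance} and $1-\cos t\le t^2/2$ we obtain
\[
|\theta_{R_0}(w)-\theta_{R_0}(ku_{R_0})|\le L_r\|k\|\,\omega^2(2m+r^2).
\]
The game $w$ is invariant under permutations of $A$, so all $\binom mr$ terms of the sum in \eqref{equation:total} are equal.
Thus
\[
|\theta_{R_0}(ku_{R_0})|\le\eta_m:=\|k\|\Big(L_r\,\omega^2(2m+r^2)+2Lm\,(\omega/2)^{1-r}\binom mr^{-1}\Big).
\]
The two terms are $O(m^{-1/3})$ and $O(m^{-(r-1)/3})$.
As $r\ge2$, we have $\eta_m\to0$.
Note that $\eta_m$ depends on neither $f$ nor $\varepsilon$.

\emph{Step 5: integration.}
Apply the last bound with $f=h+tk$ and with $f=tk$.
Integrate over $t\in[0,1]$ and subtract.
The terms $D\tilde I_{R_0}(0)[ku_{R_0}]$ cancel, leaving
\[
\big|\tilde I_{R_0}((h+k)u_{R_0})-\tilde I_{R_0}(hu_{R_0})-\tilde I_{R_0}(ku_{R_0})+\tilde I_{R_0}(0)\big|\le2\eta_m .
\]
Let $\varepsilon\to0$, and then $m\to\infty$.
Since $I_{R_0}(0)=0$, this gives \eqref{equation:goal}.
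\end{proof}

\begin{proof}[Proof of the theorem]
Bounded Nonadditivity with $w=0$ gives $\varphi_S(0)=0$.
By Lemma~\ref{lemma:mean}, the value $\chi=\varphi-\hat\varphi$ satisfies the hypotheses of Lemma~\ref{lemma:core} with $L=2K$.
So the interaction part of $\chi$ is linear, while that of $\hat\varphi$ is additive.
Their sum is $\Phi$.
\end{proof}

\subsection*{Proof of Theorem~\ref{theorem:main}}

For a continuous function $f$ on $[0,1]^2$, let $B_mf(x,y)=\E f(a/m,b/m)$ be its Bernstein polynomial.
Here $a$ and $b$ are independent binomial variables with parameters $(m,x)$ and $(m,y)$.
Recall that $B_mf\to f$ uniformly.
If $f$ is a polynomial, then the degrees of $B_mf$ are bounded, so the convergence is also coefficientwise.

For disjoint sets $A$ and $B$ with $|A|=m+1$ and $|B|=m$, define the game
\[
w_f(T)=\sum_{l=0}^{|T\cap A|-1}f\big(|T\cap B|/m,\ l/m\big).
\]
For $i\in A$ we have
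\begin{equation}\label{equation:test}
\partial_iw_f(T)=f\big(|T\cap B|/m,\ |(T\cap A)\setminus\{i\}|/m\big),
\qquad
\overline{(\partial_iw_f)}_A=B_mf .
\end{equation}

We first treat linear values.

\begin{lemma}\label{lemma:linear}
Let $\varphi$ be linear and satisfy Marginality and Symmetry, with $\varphi_i(u_i)=1$.
\begin{enumerate}
\item[(a)] If $\varphi$ satisfies Monotonicity, then $\varphi=\gamma^\mu$ for a unique probability measure $\mu$ on $[0,1]^2$.
\item[(b)] If $\varphi$ satisfies Strong Monotonicity, then $\varphi=\sigma^\nu$ for a unique probability measure $\nu$ on $[0,1]^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing $u_T$ with the zero game, Marginality gives $\varphi_S(u_T)=\varphi_{S\cap T}(u_T)$.
By Symmetry, this number depends only on $q=|S\cap T|$ and $t=|T|$.
Call it $p^q_t$; in particular, $p^0_t=0$.
Define linear functionals $\Lambda_1$ and $\Lambda_2$ on $\R[x,y]$ by
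\[
\Lambda_1(y^{q-1}x^{t-q})=p^q_t/q,\qquad\Lambda_2(y^{q-1}x^{t-q})=p^q_t-p^{q-1}_t\qquad(1\le q\le t).
\]
Both map $1$ to $1$.
Checking on unanimity games, we find
\[
\varphi_S(v)=\Lambda_1(\bar v'_S),\qquad
\varphi_{S\cup\{i\}}(v)-\varphi_S(v)=\Lambda_2\big(\overline{(\partial_iv)}_S\big)\quad\text{for }i\notin S.
\]

Let $f$ be a polynomial that is non-negative on the square.
In case (a), \eqref{equation:identities}, \eqref{equation:local}, and \eqref{equation:test} give
\[
(m+1)\Lambda_1(B_mf)=\varphi_A(w_f)\ge0 .
\]
In case (b), take $i\in A$ and $S=A\setminus\{i\}$.
Then $\overline{(\partial_iw_f)}_S=B_mf$, and
\[
\Lambda_2(B_mf)=\varphi_A(w_f)-\varphi_S(w_f)\ge0 .
\]
Letting $m\to\infty$ shows that the relevant functional is non-negative on $f$.
By the theorems of Weierstrass and Riesz, it is integration against a probability measure.
This proves (a), and (b) follows from \eqref{equation:increment}.
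In both cases $\varphi$ determines all moments of the measure, which gives uniqueness.
\end{proof}

\begin{proof}[Proof of the theorem]
$\Leftarrow$:
The value $\gamma^\mu$ has the form \eqref{equation:weights} with $p^1_1=\alpha$.
So it satisfies Marginality, Symmetry, and Null Player Out, and a dummy $i$ adds $\alpha\,v(\{i\})$ to each group.
It satisfies Monotonicity by \eqref{equation:identities}.
The second term of \eqref{equation:main} has the same properties, with $1-\alpha$ in place of $\alpha$.

$\Rightarrow$:
By \eqref{equation:local}, the player value $\varphi_i$ is strongly monotone.
Comparing $v$ with the games $c\,u_i$ and using Dummy Player, we get
\begin{equation}\label{equation:sandwich}
\min_T\partial_iv(T)\le\varphi_i(v)\le\max_T\partial_iv(T).
\end{equation}
By Lemma~\ref{lemma:components}, adding a multiple of $u_j$ to a game changes neither $\Phi$ nor $\varphi_i$ for $i\ne j$.

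\emph{Step 1: a Lipschitz value with the same interaction part.}
Let $\M'$ be an invariant mean on $\R$, and put
\[
\varphi^*_i(v)=\M'_c\big[\varphi_i(v+c\,u_i)-c\big].
\]
The averaged function is bounded by \eqref{equation:sandwich}.
Extend $\varphi^*$ to groups by
\begin{equation}\label{equation:star}
\varphi^*_S(v)=\sum_{i\in S}\varphi^*_i(v)+\Phi_S(v)=\M'_c\Big[\varphi_S\Big(v+c\sum_{i\in S}u_i\Big)-c|S|\Big].
\end{equation}
The first expression shows that $\varphi^*$ satisfies Marginality and Symmetry, with $\varphi^*_S(0)=0$.
The second shows that it satisfies Monotonicity.
Translation invariance of $\M'$ gives
\[
\varphi^*_S\Big(v+\sum_{i\in S}a_iu_i\Big)=\varphi^*_S(v)+\sum_{i\in S}a_i\qquad\text{for all real }a_i .
\]
Take $a_i=\|\partial_iw\|$ and then $a_i=-\|\partial_iw\|$, and apply \eqref{equation:local} to $\varphi^*$.
We obtain
\[
|\varphi^*_S(v+w)-\varphi^*_S(v)|\le\|w\|_S .
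\]
Hence $\varphi^*$ satisfies Bounded Nonadditivity with $K=2$.
By Theorem~\ref{theorem:rigidity}, $\Phi$ is additive.

\emph{Step 2: the measure.}
Let $\hat\varphi$ be obtained from $\varphi^*$ as in Lemma~\ref{lemma:mean}.
It is additive and $|\hat\varphi_S(w)|\le\|w\|_S$, so it is linear.
It satisfies Marginality, Symmetry, and Monotonicity, and $\hat\varphi_i(u_i)=1$.
Its interaction part is $\Phi$.
By Lemma~\ref{lemma:linear}, $\hat\varphi=\gamma^{\hat\mu}$ for a probability measure $\hat\mu$.
Let $\mu$ be the restriction of $\hat\mu$ to $\Omega$, and let $\alpha\le1$ be its mass.

By \eqref{equation:identities}, $\sum_{i\in S}\gamma^{\hat\mu}_i(v)=\int\bar v'_S(x,x)\,d\hat\mu$.
Therefore
\begin{equation}\label{equation:interaction}
\Phi_S(v)=\int_\Omega\big[\bar v'_S(x,y)-\bar v'_S(x,x)\big]\,d\mu .
\end{equation}
Thus $\varphi$ and $\gamma^\mu$ have the same interaction part, that is,
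\[
\varphi_S=\gamma^\mu_S+\sum_{i\in S}\rho_i,\qquad\text{where }\rho_i=\varphi_i-\gamma^\mu_i .
\]

\emph{Step 3: $\rho$ is strongly monotone.}
Let $\partial_iv_1\ge\partial_iv_0$.
Put $h=\partial_iv_0$ and $k=\partial_iv_1-\partial_iv_0\ge0$.
Both functions depend only on $T\cap C$ for some finite set $C$ with $i\notin C$.
Let $f$ be continuous with $0\le f\le1$.
Choose $A\ni i$ and $B$ as in the definition of $w_f$, both disjoint from $C$, and consider the games
\[
v=h\sum_{j\in A}u_j,\qquad w=k\,w_f .
\]
For $j\in A$ we have $\partial_jv=h$ and $0\le\partial_jw\le k$.
Strong monotonicity of $\varphi_j$, Marginality, and Symmetry give
\[
\varphi_j(v+w)-\varphi_j(v)\le\varphi_j((h+k)u_j)-\varphi_j(hu_j)=\varphi_i(v_1)-\varphi_i(v_0).
\]
Let $\bar k(x)$ be the expectation of $k$ when each player of $C$ is present independently with probability $x$.
By \eqref{equation:identities} and \eqref{equation:test}, $\bar w'_A(x,y)=(m+1)\bar k(x)B_mf(x,y)$.
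Now \eqref{equation:local} and \eqref{equation:interaction} yield
\[
0\le\frac{\varphi_A(v+w)-\varphi_A(v)}{m+1}\le\varphi_i(v_1)-\varphi_i(v_0)+\int_\Omega\bar k(x)\big[B_mf(x,y)-B_mf(x,x)\big]\,d\mu .
\]
Let $m\to\infty$.
Then take $f=(1-|x-y|)^n$ and let $n\to\infty$.
The bracket tends to $-1$ at every point of $\Omega$, so by dominated convergence
\[
\varphi_i(v_1)-\varphi_i(v_0)\ge\int_\Omega\bar k(x)\,d\mu=\gamma^\mu_i(v_1)-\gamma^\mu_i(v_0).
\]
This is the inequality $\rho_i(v_1)\ge\rho_i(v_0)$.

\emph{Step 4: conclusion.}
The value $\rho$ satisfies Symmetry and Null Player Out, and it gives $(1-\alpha)v(\{i\})$ to a dummy $i$.
If $\alpha<1$, then $\psi=\rho/(1-\alpha)$ is marginalist.
If $\alpha=1$, comparison with the games $c\,u_i$ shows that $\rho=0$, and any marginalist $\psi$ will do.

For uniqueness, note that any representation \eqref{equation:main} implies \eqref{equation:interaction}.
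Evaluating on unanimity games, we see that $\Phi$ determines $\int_\Omega[f(x,y)-f(x,x)]\,d\mu$ for all polynomials $f$, and hence for all continuous $f$.
Functions that vanish on the diagonal then determine $\mu$ on $\Omega$.
Finally, $\mu$ determines $(1-\alpha)\psi$.
\end{proof}

\subsection*{Proof of Corollary~\ref{corollary:linear}}

\begin{proof}
Assume (a).
By \eqref{equation:sandwich}, the additive functions $\varphi_i$ are continuous on each $V_N$, so they are linear.
By Theorem~\ref{theorem:main}, $\varphi$ is linear, and Lemma~\ref{lemma:linear} gives (c).
Formula \eqref{equation:moments} shows that (c) implies (b), and (b) clearly implies (a).

By Young's theorem, Singleton-Efficiency is equivalent to $\varphi_i=SV_i$, which implies (a).
Under (c), we have $\varphi_i=SV_i$ if and only if $\int x^{t-1}\,d\mu=1/t$ for all $t$.
This holds exactly when $x$ is uniform.
\end{proof}

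\subsection*{Proof of Theorem~\ref{theorem:strong}}

\begin{proof}
For a measure $\nu$, let $\nu^\flat$ be the image of the product of $\nu$ and Lebesgue measure on $[0,1]$ under the map $(x,y,t)\mapsto(x,x+t(y-x))$.
The fundamental theorem of calculus gives $\sigma^\nu=\gamma^{\nu^\flat}$.
For $t>0$, the map sends $\Omega$ into $\Omega$ and the diagonal into itself.
Hence $\nu\mapsto\nu^\flat$ preserves mass and commutes with restriction to $\Omega$.

$\Leftarrow$:
Strong Monotonicity follows from \eqref{equation:increment}, and the other axioms follow from Theorem~\ref{theorem:main}.

$\Rightarrow$:
The axioms of Theorem~\ref{theorem:main} hold, so we may use the objects constructed in its proof.
For $i\notin S$, put $e=\sum_{j\in S\cup\{i\}}u_j$.
Since $\varphi_S$ is unaffected by adding a multiple of $u_i$, \eqref{equation:star} gives
\[
\varphi^*_{S\cup\{i\}}(v)-\varphi^*_S(v)=\M'_c\big[\varphi_{S\cup\{i\}}(v+ce)-\varphi_S(v+ce)-c\big].
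\]
So $\varphi^*$ satisfies Strong Monotonicity, and by Lemma~\ref{lemma:mean} so does $\hat\varphi$.
Lemma~\ref{lemma:linear} gives $\hat\varphi=\sigma^{\hat\nu}$ for a probability measure $\hat\nu$, and by uniqueness $\hat\mu=\hat\nu^\flat$.
Let $\nu$ be the restriction of $\hat\nu$ to $\Omega$.
Then $\mu=\nu^\flat$, so $\nu$ has mass $\alpha$ and $\gamma^\mu=\sigma^\nu$.
Formula \eqref{equation:main} is now the required representation.

In any such representation, $\sigma^\nu=\gamma^{\nu^\flat}$ is determined by $\varphi$, by Theorem~\ref{theorem:main}.
By \eqref{equation:increment}, it determines the moments of $\nu$, and hence $\nu$ itself.
If $\varphi$ is additive on singletons, then it is linear by Corollary~\ref{corollary:linear}, and Lemma~\ref{lemma:linear}(b) applies to it directly.
\end{proof}

\subsection*{Proof of Proposition~\ref{proposition:independence}}

\begin{proof}
Let $g(t)=\max\{t-1,0\}$.
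In each example below, $\Phi_{\{1,2\}}(\{1,2\},t\,u_{\{1,2\}})$ is a nonlinear function of $t$.
We verify only the axioms that are not immediate.

(a) Take $\varphi_S=\max\{US_S,MS_S\}$.
Both values extend the Shapley value and satisfy all five axioms.
Taking the maximum preserves every axiom except Marginality.

(b) Take \eqref{equation:bonus} with any fixed $\varepsilon>0$.
Marginality follows from Lemma~\ref{lemma:components}, and Weak Monotonicity from $g\ge0$.

(c) Take \eqref{equation:bonus} with $\varepsilon=1/|N|^2$, or with $\varepsilon=1/n_0^2$ if $|N|\le n_0$.
The increment of player $i$ to a group $S$ is
\[
SV_i(v)+\varepsilon\sum_{j\in S}g\big(\partial_iv(\{j\})-\partial_iv(\emptyset)\big).
\]
The function $g$ is non-decreasing and $1$-Lipschitz, and the weight of $\partial_iv(\emptyset)$ in $SV_i$ is $1/|N|\ge\varepsilon|S|$.
So Strong Monotonicity holds.

(d) Start with the sum of Shapley values. Whenever $\{1,2\}\subseteq S$, subtract $g(\delta)$, where
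\[
\delta=SV_1(N,v)-SV_1(N\setminus\{2\},v)=SV_2(N,v)-SV_2(N\setminus\{1\},v).
\]
Each increment of a player $i$ is either $SV_i(N,v)$ or, for $\{i,j\}=\{1,2\}$,
\[
\min\{SV_i(N,v),\ SV_i(N\setminus\{j\},v)+1\}.
\]
So Strong Monotonicity and Dummy Player hold.

(e) Let $\E$ denote the average over all coalitions, and put
\[
\varphi_S(v)=\sum_{i\in S}F(\partial_iv)+\sum_{\{i,j\}\subseteq S}g\big(\E\,\partial_{\{i,j\}}v\big),
\qquad F(h)=5(\E e^h)^2-5(\E e^{-h})^2 .
\]
Let $\xi_j(T)$ be $1$ if $j\in T$ and $-1$ otherwise.
With $h=\partial_iv$, the increment of $i$ to $S$ is $F(h)+\sum_{j\in S}g(2\E[h\xi_j])$.
We show that its one-sided derivative in any direction $k\ge0$ is non-negative, which gives Strong Monotonicity.

Let $s$ be the variance of $h$.
By Bessel's inequality, at most $4s$ players $j$ have $2\E[h\xi_j]\ge1$.
So the derivative of the sum is at least $-8s\,\E k$.
By the inequality of arithmetic and geometric means, the derivative of $F$ is at least $20(\E e^h\,\E e^{-h})^{1/2}\,\E k$.
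For an independent copy $h'$ of $h$,
\[
\E e^h\,\E e^{-h}=\E\cosh(h-h')\ge\frac{\E(h-h')^4}{24}\ge\frac{s^2}{6}.
\]
Since $20/\sqrt6>8$, the total derivative is non-negative.
\end{proof}

\end{document}
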